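# Jumping and Reusing: the Exact Complexity of Publicly-Known Algorithms for l-Diverse Micro-Data Disclosure

Claude

*Autonomous unpublished manuscript*

## Abstract

A safe disclosure algorithm tries generalization functions in a public order, and accepts one only if the tables that would produce the same output are sufficiently diverse. Liu, Wang, Zhang and Zhu introduced *jumps* to shorten the resulting recursion, and noticed that a rejected function may be accepted when it is *reused*. We ask how long reuse can remain useful, and what a jump really saves. Fix $l\ge2$, and let the list of functions be part of the input. Under frequency, entropy or recursive $l$-diversity, and for every fixed jump distance, a table of $N$ records over $3l-1$ sensitive values may first be disclosed after $2^{\Omega(N)}$ passes through the list, which is tight. Deciding whether it is ever disclosed is EXPTIME-complete. Without reuse, the problem is PSPACE-complete, also under distinct $l$-diversity. Finally, for $n$ functions and jump distance $k$ with $n\le dk+1$, where $d$ is fixed, the problem without reuse is complete for level $d$ of the counting hierarchy under frequency $l$-diversity, and of the polynomial hierarchy under distinct $l$-diversity.

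## 1 Introduction

A data owner who publishes a generalized table must expect the adversary to know how it was chosen. The adversary can then discard every candidate table on which the algorithm would have behaved differently [15, 18]. The candidates that remain form the *disclosure set*. The *safe strategy* tests privacy on this set, which requires knowing what the algorithm does on other tables, and so leads to a recursion. The *$k$-jump strategy* of Liu et al. [7] shortens the recursion by skipping $k-1$ functions whenever a generalization looks private but its disclosure set is not.

These algorithms can change their minds. Table 1 restates an example from [7, Proposition 2]. Among seven patients, C, F and G have cancer, and the others have four different conditions. Nobody may be linked to a condition with probability above $1/2$. The functions form the following groups:

$$g_1: AB\mid CDE\mid FG,\qquad g_2: ABC\mid DEFG,\qquad g_3: ABCDE\mid FG.$$

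| Evaluation of $g_2$ | Possible sets of cancer patients | Highest ratio |
|---|---|---|
| First pass | ADE, AFG, BDE, BFG, CDE, CFG, CDF, CDG, CEF, CEG | $3/5$ |
| Second pass | ADE, AFG, BDE, BFG, CDE, CFG | $1/2$ |

*Table 1: The Disclosure Set of a Reused Function*

Both $g_1$ and $g_3$ fail because of the group FG, and $g_2$ fails because C has cancer in six of ten cases. However, $g_3$ would have disclosed the last four of those cases. When the algorithm returns to $g_2$, the adversary must discard them, and $g_2$ has become safe. A failure on our table has thus been repaired by what the algorithm would have done on other tables.

If a second pass can help, so might a third. When may the data owner give up? And since jumps were designed to make each pass cheaper, how much do they save?

Our contribution has three parts. All results are worst-case results for a fixed $l\ge2$, with the functions given as explicit partitions of the records.

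First, we settle the question of reuse. For frequency, entropy and recursive $l$-diversity, and any fixed jump distance, exponentially many passes can be necessary. Deciding whether a table is ever disclosed is EXPTIME-complete (Theorems 2–4). Hence no polynomial-time rule tells the owner when to give up, and this conclusion needs no unproved assumption.

Second, a single pass is PSPACE-complete for the safe strategy and for every fixed jump distance, under those three properties and under distinct $l$-diversity (Theorem 5). The hardness extends to every deterministic safe algorithm that uses the same functions and never has worse utility than the safe strategy (Corollary 1).

Third, we identify what jumps save. The running time given in [7] has $n/k$ in its exponent. We show that this ratio counts nested quantifiers: for $n\le dk+1$ and fixed $d$, a single pass is complete for level $d$ of the counting or the polynomial hierarchy, under frequency or distinct $l$-diversity respectively (Theorem 6).

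The lower bounds come from one construction (Theorem 1), which makes ordinary partitions simulate functions defined by arbitrary circuits. For $l=2$ it needs five sensitive values and groups of two to ten records.

Section 2 reviews related work, and Section 3 gives the model. Section 4 presents the simulation. Section 5 applies it to reuse, and Section 6 to a single pass. Section 7 concludes the paper.

## 2 Related Work

### 2.1 Publicly-Known Disclosure Algorithms

Attacks based on knowledge of the algorithm were identified by Wong et al. [15] and by Zhang, Jajodia and Brodsky [18]. The latter proved that optimal safe disclosure is NP-hard. Zhang et al. [19] described the recursion in the safe strategy, and removed it by an *exclusive* strategy in which every jump leaves the list.

The closest work is [7]. It defines the $k$-jump family and bounds its time and storage by $O(max_p^{\,n/k})$, where $max_p$ is the size of the largest permutation set. It shows that one reuse can help, and that reuse cannot help with jump distance 1 under a set-monotonic property. Further study of reuse is left open. The cost analyses in [7, 19] concern particular procedures, and we know of no earlier completeness result for computing the output of these strategies.

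Efficient safe algorithms of other designs exist [6, 16]. They do not promise to match the safe strategy on an arbitrary list of functions, so they are consistent with our results.

### 2.2 The Complexity of Anonymization

Optimal $k$-anonymity [10] and optimal $l$-diversity [17] are NP-hard, because a partition must be found among exponentially many. Inference from a release together with arbitrary logical background knowledge is also hard [9]. In our setting all candidate partitions are listed, and there is no such background knowledge. The difficulty comes from the algorithm reasoning about itself. Related reasoning is PSPACE-complete in dynamic epistemic logic [3], where the input can contain arbitrary formulas.

### 2.3 Techniques

We use several standard ideas: the encoding of circuits by clauses, quantifier characterizations of complexity classes [12, 13, 14], the simulation of monotone gates by a deletion process [2], and the exponential increase in complexity under succinct descriptions [11]. Symmetry under renaming sensitive values appears in [7, Theorem 1]. We apply it independently in many small blocks of records. The new step is to realize succinct deletion processes by $l$-diversity tests on explicit partitions.

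## 3 The Model

Section 3.1 defines tables and privacy properties, and Section 3.2 the algorithms of [7]. Table 2 lists the main notation.

| Notation | Meaning |
|---|---|
| $t_0,\ t$ | Tables with $N$ records |
| $T$ | All tables with the records and the multiset of sensitive values of $t_0$ |
| $g_1,\dots,g_n$ | Generalization functions |
| $per_i(t),\ ds_i(t)$ | Permutation set and disclosure set at position $i$ |
| $p,\ D$ | Privacy property and its acceptable distributions |

*Table 2: The Notation*

### 3.1 The Basic Model

A *table* $t$ assigns a sensitive value $t(r)$, a positive integer, to each record $r$. A *generalization function* $g$ is a partition of the records into groups. The generalization $g(t)$ shows the partition and the multiset of values in each group. The *permutation set* is $per_i(t)=\{t'\in T:g_i(t')=g_i(t)\}$.

Any list of partitions arises by attribute suppression: let the $i$-th quasi-identifier name a record's group in $g_i$, and let $g_i$ suppress the other quasi-identifiers. We measure utility by the discernibility $DM(g)=\sum_{G\in g}|G|^2$, for which smaller is better.

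**Definition 1 (l-Diversity Property).** Let $D$ be a convex set of distributions on sensitive values, closed under renaming the values, such that:

- (D1) every distribution whose probabilities are all at most $1/l$ is in $D$;
- (D2) no distribution supported on fewer than $l$ values is in $D$.

For $S\subseteq T$, the property $p(S)$ holds if $S$ is nonempty and, for every record $r$, the distribution of $t(r)$ for uniformly random $t\in S$ is in $D$. We then say that $S$ *passes*.

The property is *strict* if, for some $\varepsilon>0$, no distribution in $D$ on $3l-1$ values puts mass above $1-\varepsilon$ on $l-1$ of them. It is *effective* if membership in $D$ is decidable in polynomial space from counts written in binary.

This covers the usual variants [8]. For probabilities $q_1\ge q_2\ge\cdots$, they are:

- *frequency* $l$-diversity: $q_1\le1/l$;
- *entropy* $l$-diversity: the entropy is at least $\log l$;
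- *recursive* $l$-diversity: $q_1<c(q_l+q_{l+1}+\cdots)$, for a fixed rational $c>1$;
- *distinct* $l$-diversity: $q_l>0$.

The first three are strict, and all four are effective. For entropy, counts $c_i$ with sum $C$ pass exactly when $C^C\ge l^C\prod_i c_i^{c_i}$. Both sides have short straight-line programs, and integers given in this way can be compared in polynomial space [1].

### 3.2 The Algorithms

The algorithm $a_{jump}(\vec k)$, with $\vec k\in[1,n]^n$, starts at position 1. On table $t$ at position $i\le n$, it acts as follows.

1. If $per_i(t)$ fails, move to position $i+1$.
2. Otherwise, if $ds_i(t)$ passes, disclose $g_i(t)$ and stop.
3. Otherwise, move to position $i+\vec k[i]$.

The *disclosure set* $ds_i(t)$ consists of the tables in $per_i(t)$ whose runs reach position $i$. It is defined by induction on $i$. A run that leaves the list discloses nothing. We write $k$ for the vector whose entries all equal $k$. The safe strategy $a_{safe}$ tests $ds_i(t)$ at every position in turn.

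The following extends [7, Lemma 3], and shows that $a_{safe}$ is the case $k=1$.

**Lemma 1.** *If a subset of $per_i(t)$ passes, then so does $per_i(t)$.*

*Proof.* All tables in the subset have the same multiset of values on a group $G$. The average of the distributions of the records of $G$ is therefore the empirical distribution of that multiset, which is in $D$ by convexity. This is also the distribution of each record of $G$ in $per_i(t)$. □

**Definition 2 (Reuse).** The *cyclic* algorithm runs $a_{jump}(\vec k)$ on the infinite list with $g_{i+n}=g_i$ and $\vec k[i+n]=\vec k[i]$. Positions $(j-1)n+1,\dots,jn$ form its $j$-th *pass*.

Reuse preserves the privacy of disclosed generalizations. The tables that produce a given generalization form a disjoint union of passing disclosure sets, and this union passes by convexity.

Given $t_0$, the functions and the jump distances, DISCLOSE asks whether $a_{jump}(\vec k)$ discloses a generalization of $t_0$. REUSE asks the same about the cyclic algorithm. Hardness refers to polynomial-time many-one reductions.

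The *route* of $t$ is the sequence of positions that starts at 1, and goes from $i$ to $i+\vec k[i]$ if $per_i(t)$ passes and to $i+1$ otherwise. It does not depend on any disclosure set. Let $Q_i(t)$ state that $i$ is on the route of $t$ and $ds_i(t)$ passes.

**Lemma 2.** *The algorithm discloses $t$ at the least $i$ for which $Q_i(t)$ holds, and discloses nothing if there is no such $i$. Moreover,*

$$ds_i(t)=\{t'\in per_i(t):\ i\text{ is on the route of }t',\text{ and }Q_j(t')\text{ is false for all }j<i\}.$$

*With uniform jump distance $k$, it suffices to check $j\le i-k$.*

*Proof.* A run follows its route until it stops. By Lemma 1, it stops at the first position on the route whose disclosure set passes. This gives the first two statements. If $Q_j(t')$ holds, then $per_j(t')$ passes, so the route of $t'$ goes from $j$ to $j+k$. Any later position $i$ on that route thus has $j\le i-k$. □

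## 4 Simulating Circuits with Generalization Functions

Fix an $l$-diversity property. Constants in this section may depend on $l$. We define a deletion process in Section 4.1, develop the tools in Sections 4.2 and 4.3, and prove the simulation in Section 4.4.

### 4.1 Sieves

Let $\pi_\theta$ be the distribution that gives probability $\theta/(l-1)$ to each of $l-1$ values, and $(1-\theta)/l$ to each of $l$ other values. Put

$$J=\{\theta\in[0,1]:\pi_\theta\in D\}.$$

By Definition 1, $J$ is an interval that contains $[0,1-1/l]$ and excludes 1. It equals $[0,1-1/l]$ for frequency $l$-diversity and $[0,1)$ for distinct $l$-diversity. For a strict property, $\sup J<1$.

**Definition 3 (Sieve).** A *sieve* consists of a set $U\subseteq\{0,1\}^m$ of *tokens*, a *label* in $\{0,1,2\}$ for each token, and *key functions* $\kappa_1,\dots,\kappa_s$. Each $\kappa_j$ maps tokens to strings of a fixed length or to $\bot$. All of these are given by Boolean circuits of fan-in two. The *size* $\sigma$ is the total number of inputs and gates, with each output bit counted as a separate gate.

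Initially all tokens are present. Step $j$ divides the present tokens with $\kappa_j\ne\bot$ into *cells* by their key. A cell *passes* if the fraction of each label in it belongs to $J$. All passing cells are deleted. A pass of the sieve performs steps $1,\dots,s$ in order.

In particular, a cell passes if no label makes up more than half of it, and fails if it has only one label.

### 4.2 Blocks

A *block of order $M$*, where $M\ge2l$, is a set of $2M$ records with a left half $x_1,\dots,x_M$ and a right half $y_1,\dots,y_M$. Our tables consist of disjoint blocks, and every group lies inside a block.

Let $T^*$ be the set of tables in which each block of order $M$ contains each of $1,\dots,M$ exactly twice. Permutation sets of tables in $T^*$ stay inside $T^*$, so we can ignore all other tables.

The *pattern* of a block is the perfect matching that pairs records with equal values. The *configuration* of a table is its tuple of patterns.

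**Lemma 3.** *The positions that a table in $T^*$ reaches, and the outcomes of its tests, depend only on its configuration.*

*Proof.* Two tables with the same configuration differ by a map $\rho$ that renames values separately in each block. We have $per_i(\rho t)=\rho\, per_i(t)$, and $p(\rho S)=p(S)$ for all $S\subseteq T^*$. Suppose that all tests before position $i$ have the same outcomes on $t$ and $\rho t$, for every $t$. Then $\rho$ preserves the set of tables reaching $i$, so $ds_i(\rho t)=\rho\, ds_i(t)$. The outcomes therefore agree at $i$ as well. □

Fix a function $g_i$. The *type* of a pair of records is the unordered pair of groups that contain them, which may coincide. The type of a value in a block is the type of the pair holding it. Knowing $g_i(t)$ is equivalent to knowing the type of each value in each block.

**Lemma 4.** *A configuration occurs in $per_i(t)$ exactly when, in each block, it has as many pairs of each type as $t$. All configurations that occur do so in the same number of tables. Among the tables with one such configuration, the value of a record is uniform over the values that have the type of its pair.*

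*Proof.* A table with a given configuration is a choice, in each block, of a bijection from pairs to values. It belongs to $per_i(t)$ exactly when these bijections preserve types. All three statements follow by counting such bijections. □

Call a block *harmless* for $g_i$ and $t$ if every type that occurs in it has at least $l$ values. By Lemmas 3 and 4, each record of a harmless block has all probabilities at most $1/l$, both in $per_i(t)$ and in $ds_i(t)$ when the latter is nonempty.

A function will treat each block in one of three ways.

- It keeps the block *whole*, as one group. The block is then harmless.
- It *probes* a set $E$ of $l$ records, forming the groups $E$ and its complement in the block. If $E$ contains a pair of the pattern, it holds fewer than $l$ values, and $per_i(t)$ fails. Otherwise the two types have $l$ and $M-l\ge l$ values, and the block is harmless.
- It *splits* the block into its halves. If $c$ pairs cross between the halves, the types have $c$, $(M-c)/2$ and $(M-c)/2$ values.

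### 4.3 Filters

A *filter* is a function that probes at most three blocks and keeps the others whole. Consider a table that reaches a filter. If some probed set contains a pair, the table moves to the next position. Otherwise all blocks are harmless, and the table is disclosed. Thus a filter never causes a jump, and its action does not depend on which other tables remain.

A *clause* is a condition of the form $(b_1=\mu_1)\vee\dots\vee(b_a=\mu_a)$, where $a\le3$, the $b_j$ are distinct blocks, and $b=\mu$ means that block $b$ has pattern $\mu$.

**Lemma 5.** *For each clause there are $O(1)$ filters that together disclose exactly the remaining tables that violate it.*

*Proof.* Let $\mathcal E(\mu)$ be the family of $l$-subsets of a block that contain a pair of $\mu$. If $\nu\ne\mu$, then some $E\in\mathcal E(\mu)$ contains no pair of $\nu$. Indeed, take a pair of $\mu$ that is not in $\nu$. It meets two pairs of $\nu$, and we add one record from each of $l-2$ other pairs of $\nu$.

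Use one filter for each choice of $(E_1,\dots,E_a)\in\mathcal E(\mu_1)\times\dots\times\mathcal E(\mu_a)$. One of these filters discloses a table exactly when $b_j\ne\mu_j$ for every $j$. Our blocks have order at most $3l-1$, so the number of filters is bounded. □

### 4.4 The Simulation

**Theorem 1.** *Given a sieve of size $\sigma$ with $s$ key functions, a token $u_0$, and $k\ge1$ in unary, one can construct in polynomial time a table $t_0$ and a list of functions with the following properties.*

1. *The list consists of $f=O(\sigma)$ initial functions, with $f$ independent of $k$, followed by $s$ test functions, each followed by $k-1$ idle functions.*
2. *The cyclic algorithm with jump distance $k$ discloses $t_0$ in pass $j$ if and only if the sieve deletes $u_0$ in pass $j$. It can do so only under a test function.*
3. *The table has $O(s(\sigma+k))$ records and $3l-1$ sensitive values. All groups have between $l$ and $6l-2$ records, and $DM$ strictly increases along the list.*

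*Proof.* We first encode the tokens, then simulate the steps, and finally order the utilities.

**The blocks.** For each input or gate $w$, take two blocks $b_w,b'_w$ of order $2l$. Fix a pattern $\mu_0$ with no crossing pair, and a pattern $\mu_1$ in which all pairs cross. A split block with either pattern is harmless.

Take one more block $b_*$, of order $3l-1$. Choose disjoint index sets $I_0,I_1,I_2\subseteq[1,3l-1]$, each of size $l-1$. For each label $z$, fix a pattern $\nu_z$ that pairs $x_i$ with $y_i$ for $i\in I_z$, and pairs the other $2l$ records of each half within that half. When $b_*$ is split, all three patterns have the same type counts, namely $l-1$, $l$ and $l$.

**The initial functions.** For each $w$, impose the clauses

$$(b_w=\mu_0)\vee(b'_w=\mu_1),\qquad (b_w=\mu_1)\vee(b'_w=\mu_0).$$

They hold exactly when both blocks have pattern $\mu_0$ or both have pattern $\mu_1$. We can therefore read $b_w=\mu_\alpha$ as $w=\alpha$.

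Add the usual clauses, on at most three variables each, stating that every gate is computed correctly and that the input belongs to $U$. For each label $z$, let $w_z$ be the gate indicating that label, and add $(b_{w_z}=\mu_0)\vee(b_*=\nu_z)$.

The configurations satisfying all clauses correspond bijectively to the tokens. Start the list with the $f=O(\sigma)$ filters that Lemma 5 gives for these clauses. The tables of $T^*$ that remain afterwards are exactly those representing tokens. Let $t_0$ represent $u_0$.

The permutation set of a remaining table fails at each of these filters. Later occurrences of the filters therefore only move it forward by one position. We use copies of the first filter as the idle functions.

**The test functions.** By the proof of Lemma 5, there is an $l$-set $E$ that contains a pair of $\mu_0$ and no pair of $\mu_1$. The test function for $\kappa_j$ does the following:

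- it probes $E$ in $b_w$, where $w$ is the gate indicating $\kappa_j\ne\bot$;
- it splits $b_w$ for every gate $w$ holding a bit of the key;
- it splits $b_*$, and keeps all other blocks whole.

Suppose inductively that the tables reaching this function are exactly those representing present tokens. Let $t$ represent such a token $u$.

If $\kappa_j(u)=\bot$, the probe makes the permutation set fail. Otherwise every block except $b_*$ is harmless. By Lemma 4, the configuration of a token $u'$ occurs in the permutation set exactly when $\kappa_j(u')=\kappa_j(u)$. Indeed, the probe requires a key other than $\bot$, the splits require equal key bits, and the remaining blocks, including $b_*$, impose no condition. Hence the disclosure set consists of equally many tables for each token in the cell of $u$.

Let $\theta_z$ be the fraction of label $z$ in that cell. Consider a record $x_i$ or $y_i$ of $b_*$ with $i\in I_z$. For tokens of label $z$, its value is uniform on the $l-1$ crossing values. For other tokens, it is uniform on the $l$ values confined to its half. Its distribution is therefore $\pi_{\theta_z}$. Every other record of $b_*$ has distribution $\pi_0\in D$.

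Thus the disclosure set passes exactly when the cell passes. By Lemma 1, the algorithm discloses exactly the tables whose tokens are deleted. Every other table either jumps over the $k-1$ idle functions or walks through them. All undisclosed tables therefore reach the next test function, possibly after walking through the filters of the next pass. This completes the induction.

**Utility.** Add padding blocks of order $2l$. Function $g_i$ keeps the first $c_i$ of them whole and splits the rest, where

$$c_1=0,\qquad c_{i+1}=c_i+1+|DM(g_{i+1})-DM(g_i)|,$$

and $DM$ is computed before padding. Keeping one more padding block whole increases $DM$ by $8l^2$, so the padded functions have strictly increasing $DM$.

Every padding group has at least $2l$ records and at most two copies of any value. By induction on the position, each permutation or disclosure set is the product of the old set and a full permutation set of the padding blocks. The padding records have all probabilities at most $1/l$, so no test changes its outcome.

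Consecutive filters differ in $DM$ by $O(1)$. The at most $2s$ differences involving a test function are each $O(\sigma)$. Hence $c_n=O(s(\sigma+k))$ padding blocks suffice. The bounds on values and group sizes follow from the orders of the blocks. □

For a single pass, the last $k-1$ idle functions can be omitted. The list then has length

$$n=f+(s-1)k+1.\tag{1}$$

## 5 Reusing Generalization Functions

Section 5.1 bounds the number of useful passes. Section 5.2 shows that the exponential bound is needed, and that its outcome cannot be predicted efficiently.

### 5.1 When Reuse Can Stop

**Theorem 2.** *Let $K$ be the largest jump distance. For every $l$-diversity property, the cyclic algorithm discloses no table after pass $K+K!\,|T|$. For an effective property, REUSE is in EXPTIME.*

*Proof.* The length of the next step on the route of $t$ depends only on $t$ and the position modulo $n$. Among the first $n+1$ positions on the route, two are congruent modulo $n$. The earlier is at most $nK$, and their difference is $cn$ for some $1\le c\le K$. The route is periodic from the earlier position on. Consequently, beyond position $nK$, all routes have the common period $P=K!\,n$.

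Divide the positions beyond $nK$ into windows of length $P$. A disclosure set is determined by the function, the routes and the set of undisclosed tables. If no table of $T$ is disclosed in a window, then the next window repeats the same tests with the same outcomes, and so do all later windows. Every earlier window removes at least one table from $T$. This proves the bound.

Since $K\le n$ and $|T|\le N!$, we can simulate all runs together up to this bound in exponential time. □

For fixed $K$ and a bounded number of sensitive values, this is $2^{O(N)}$ passes. One special case stops much sooner.

**Proposition 1.** *If each $g_i$ refines $g_{i+1}$, then the cyclic safe strategy discloses nothing after its first pass.*

*Proof.* For $j\ge i$, each permutation set of $g_j$ is a union of permutation sets of $g_i$. Suppose nothing is disclosed in the second pass before $g_i$ is reached. Then each permutation set of $g_i$ has either lost all its tables, or retains exactly the tables it had when it failed in the first pass. So $g_i$ discloses nothing either. By induction the second pass changes nothing, and neither do later passes. □

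### 5.2 Two Reused Functions Can Compute

A *network* is a finite acyclic directed graph of AND and OR vertices in which every edge joins vertices of different kinds. An AND vertex is true if all its predecessors are true, which includes the case of no predecessors. An OR vertex is true if some predecessor is true. We require that every OR vertex has at most one true predecessor, and that all in-degrees and out-degrees are at most a constant $B\ge1$.

Assume that the property is strict. Since $1/2\in J$ and $\sup J<1$, there is a largest integer $A\ge B$ with $A/(A+B)\in J$.

We turn a network into a sieve. The *input label* of a vertex is 0 for AND and 1 for OR, and its *output label* is the other of these two labels. The tokens are as follows.

- Each edge is a token owned by both its ends. It carries the input label of its head, which is the output label of its tail.
- Each vertex $v$ owns $B-\mathrm{outdeg}(v)$ private tokens with its output label.
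- An AND vertex owns $A$ private tokens with its input label. An OR vertex $v$ owns $A+1-\mathrm{indeg}(v)\ge1$ of them.

The key $\kappa_1$ of a token is its AND owner, and the key $\kappa_2$ is its OR owner. The key is $\bot$ if there is no such owner.

A vertex *fires* when its cell is deleted. An AND vertex is *enabled* when all its predecessors have fired, and an OR vertex when at least one has.

**Lemma 6.** *A vertex fires at the first step of its kind at which it is enabled, and at no other time. Hence exactly the true vertices eventually fire.*

*Proof.* Consider a vertex that has not fired and is not enabled. It still owns at least $A+1$ present tokens with its input label, and at most $B$ others. The fraction of its input label is at least $(A+1)/(A+1+B)$, which lies above the interval $J$. It cannot fire. By induction on time, only true vertices become enabled or fire.

Now let $v$ be enabled and not yet fired. No successor of $v$ has fired. An AND successor needs $v$ to fire first, and so does an OR successor, because $v$ is its only true predecessor. Thus all $B$ tokens with the output label of $v$ are present.

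Exactly $A$ tokens with its input label are present. For AND, all incoming edges have been deleted. For OR, exactly one has. The label fractions are therefore $A/(A+B)$, $B/(A+B)\le1/2$ and 0, and the cell passes.

The last statement follows by induction along the acyclic graph. □

**Theorem 3.** *Fix a strict $l$-diversity property and a jump distance $k\ge1$. For arbitrarily large $N$, there are a table with $N$ records and $3l-1$ sensitive values, and a list of $O(N)$ functions, such that the cyclic algorithm discloses the table, but only after $2^{\Omega(N)}$ passes.*

*Proof.* Take the path $v_0\to v_1\to\dots\to v_{2^m-1}$, with AND vertices at even indices and OR vertices at odd indices. By Lemma 6, $v_{2j}$ and $v_{2j+1}$ fire in pass $j+1$. A private token $u_0$ of the last vertex is therefore deleted in pass $2^{m-1}$.

Encode a token by a vertex index and a bounded offset, assigning each edge to its tail. Membership, labels and keys need only an increment and tests for the ends of the path, so the sieve has size $O(m)$. Theorem 1 with $s=2$ gives $N=O(m)$. The list has $O(N)$ functions, since each function after the first adds a padding block. □

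**Theorem 4.** *For every strict, effective $l$-diversity property and every fixed jump distance $k\ge1$, REUSE is EXPTIME-complete. Hardness holds with $3l-1$ sensitive values and groups of at most $6l-2$ records.*

*Proof.* Membership is Theorem 2. For hardness, take a language in EXPTIME and a deterministic one-tape machine deciding it. Its computation on an input is a tableau with $2^m$ rows and columns, where $m$ is polynomial in the input length. The entries come from a fixed alphabet $\Gamma$. The first row and the boundary columns are known. Every other entry is a fixed function $\delta$ of the three entries above it. Acceptance is indicated by a specified symbol at a specified place in the last row.

Create an OR vertex $(i,j,a)$ for each place $(i,j)$ and each $a\in\Gamma$. For each known entry, add an AND vertex without predecessors that points to the correct symbol. For every other place and each $(a,b,c)\in\Gamma^3$, add an AND vertex with predecessors

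$$(i-1,j-1,a),\qquad(i-1,j,b),\qquad(i-1,j+1,c),$$

and successor $(i,j,\delta(a,b,c))$.

By induction on the row, exactly one AND vertex and one OR vertex are true at each place, and the latter names the correct symbol. All degrees are at most $3|\Gamma|^3$. We therefore have a network, and circuits for its sieve can be constructed in polynomial time.

Let $u_0$ be a private token of the OR vertex indicating acceptance. By Lemma 6, it is deleted exactly when the machine accepts. Theorem 1 completes the reduction. □

In both constructions, only the two test functions disclose any table of $T^*$ after the first pass. By the time hierarchy theorem, REUSE has no polynomial-time algorithm under the assumptions of Theorem 4. Some condition such as strictness is necessary: under distinct $l$-diversity, which is set-monotonic, reuse never helps the safe strategy [7, Proposition 1].

## 6 Computational Complexity without Reuse

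We consider a fixed jump distance in Section 6.1, and jumps proportional to the length of the list in Section 6.2.

### 6.1 Fixed Jump Distance

**Theorem 5.** *For every effective $l$-diversity property, DISCLOSE is in PSPACE. For every $l$-diversity property and every fixed $k\ge1$, it is PSPACE-hard, even with $3l-1$ sensitive values and groups of at most $6l-2$ records.*

*Proof.* To evaluate $Q_i(t)$, enumerate the tables of $per_i(t)$, test their membership in $ds_i(t)$ recursively by Lemma 2, and count the values of each record. The recursion has depth at most $n$. Each level stores one table and polynomially many counters of $O(N\log N)$ bits. This takes polynomial space.

For hardness, take a formula $\Phi=\exists z_1\forall z_2\cdots\varphi(z_1,\dots,z_h)$ with $h$ alternating Boolean quantifiers. Consider the binary tree of strings of length at most $h$. A leaf is *live* if it satisfies $\varphi$ when $h$ is odd, and if it falsifies $\varphi$ when $h$ is even. An internal node is live if none of its children is live. By De Morgan's laws, $\Phi$ is true exactly when the root is not live.

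The tokens are the internal nodes and the live leaves, labelled by their depth modulo 2. For $j=h-1,\dots,0$, use two steps, indexed by $\alpha=0,1$. Step $(j,\alpha)$ gives key $v$ to each node $v$ of depth $j$ and to its child $v\alpha$. All other tokens get $\bot$.

Every cell is either a single token, which fails, or a parent and a child with different labels, which passes. By induction, after the two steps for depth $j$, the present nodes of depth $j$ are exactly the live ones. So the root is deleted exactly when $\Phi$ is true. Apply Theorem 1 with the root as $u_0$. □

These instances have a gap. Each disclosure set evaluated on $T^*$ either has all probabilities at most $1/l$, or leaves some record with fewer than $l$ possible values. For filters, this was shown in Section 4.3. For test functions, it follows from the probe and from the fact that each cell has label fractions $(1/2,1/2,0)$ or $(1,0,0)$, in some order. For $l=2$, the alternatives are full 2-diversity and certain disclosure of someone's value.

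The gap rules out a faster replacement for the safe strategy that loses no utility.

**Corollary 1.** *Fix an $l$-diversity property. Let $a$ be a deterministic algorithm that, given a list and a table $t$, outputs some $g_i(t)$ or nothing. Suppose that:*

- *for every list, the set of tables producing any one generalization that $a$ outputs passes;*
- *whenever $a_{safe}$ outputs $g_i(t)$, the algorithm $a$ outputs $g_j(t)$ with $j\le i$.*

*Then computing the output of $a$ is PSPACE-hard.*

*Proof.* Use the instances of Theorem 5 with $k=1$. Their functions are distinct, so an output identifies its position. Suppose that $a$ and $a_{safe}$ disclose the same tables of $T^*$ at each position before $i$. Let $S$ be a disclosure set of $a_{safe}$ at position $i$. The tables on which $a$ outputs the corresponding generalization form a subset of $S$.

If $S$ passes, the second assumption forces this subset to be all of $S$. If $S$ fails, some record has fewer than $l$ possible values in every subset of $S$, so the first assumption forces the subset to be empty. By induction, $a$ agrees with $a_{safe}$ on $T^*$. □

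### 6.2 Long Jumps

Recall that $\Sigma_0^p=\mathsf C_0\mathsf P=\mathsf P$, and that

$$\Sigma_d^p=\mathsf{NP}^{\Sigma_{d-1}^p},\qquad \mathsf C_d\mathsf P=\mathsf{PP}^{\mathsf C_{d-1}\mathsf P}.$$

We use three standard facts.

- Deciding a formula with $d$ alternating blocks of quantifiers, the first existential, is $\Sigma_d^p$-complete [12].
- A language is in $\mathsf C_d\mathsf P$ exactly when it is defined by $d$ quantifiers "for more than half of the strings in $\{0,1\}^m$" followed by a polynomial-time predicate, with $m$ polynomial in the input length [13, 14]. The class is closed under complement.
- PP is closed under polynomial-time truth-table reductions, by a proof that holds relative to every oracle [4].

**Theorem 6.** *Fix $l\ge2$ and $d\ge1$. Restrict DISCLOSE to instances with a uniform jump distance $k$, given in the input, and $n\le dk+1$. This problem is $\Sigma_d^p$-complete under distinct $l$-diversity, and $\mathsf C_d\mathsf P$-complete under frequency $l$-diversity.*

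*Proof.* **Membership.** We show by induction on $d\ge0$ that the predicate $Q_i(t)$, restricted to $i\le dk+1$, belongs to level $d$ of the appropriate hierarchy.

For $d=0$, we have $ds_1(t)=per_1(t)$, which can be tested in polynomial time. For $d\ge1$, Lemma 2 decides membership in $ds_i(t)$ in polynomial time using only queries $Q_j$ with $j\le i-k\le(d-1)k+1$. These queries belong to level $d-1$.

Under distinct $l$-diversity, guess for each record $l$ tables of $ds_i(t)$ in which it has different values. Under frequency $l$-diversity, check that $ds_i(t)$ is nonempty and that

$$l\cdot|\{t'\in ds_i(t):t'(r)=v\}|\le|ds_i(t)|$$

for every record $r$ and value $v$. Each condition is in PP relative to level $d-1$, and so is their conjunction by [4]. Finally, DISCLOSE is the disjunction of $Q_1(t_0),\dots,Q_n(t_0)$, which stays in level $d$.

**Hardness.** It suffices to reduce to a sieve with $d$ steps. Theorem 1 with $k=f$ then gives $n=dk+1$ by (1).

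Use a tree of depth $d$ in which the children of each internal node are indexed by $\{0,1\}^m$. The tokens include all internal nodes and a chosen set of leaves, labelled by depth modulo 2. There is one step for each depth $j=d-1,\dots,0$. It gives key $v$ to each node $v$ of depth $j$ and to all its children, and $\bot$ to all other nodes. Let $u_0$ be the root.

Under distinct $l$-diversity, a cell passes exactly when it has at least two labels. Thus $v$ survives its step exactly when none of its children is present. Choose the leaves as in Theorem 5, with $d$ in place of $h$. The root is then deleted exactly when the given formula with $d$ quantifier blocks is true.

Under frequency $l$-diversity, take a language in $\mathsf C_d\mathsf P$ and a majority-quantifier definition of its complement. Choose the leaves that satisfy the final predicate. Give each internal node $v$ the following extra tokens, which have key $v$ in its step and $\bot$ in all other steps:

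- $2^m-1$ tokens with the label of $v$;
- $2^m$ tokens with label 2;
- $F=(l-1)2^{m+1}-2^{m-1}$ tokens with the label of its children.

If $c$ children are present, the label counts in the cell are $2^m$, $2^m$ and $F+c$. The first two fractions are at most $1/2$. Since $J=[0,1-1/l]$, the cell passes exactly when

$$F+c\le(l-1)2^{m+1},\qquad\text{that is,}\qquad c\le2^{m-1}.$$

So $v$ survives its step exactly when more than half of its children are present. By induction, the root survives exactly when the input lies in the complement, and it is deleted exactly when the input lies in the language. □

Jumps therefore remove levels of quantification. On a bounded domain they do not change the order of the exponent in the running time, under the Exponential Time Hypothesis (ETH).

**Corollary 2.** *Under frequency or distinct $l$-diversity with $3l-1$ sensitive values, DISCLOSE can be solved in time $2^{O(N)}n^{O(1)}$ for all jump vectors. Unless ETH fails, it cannot be solved in time $2^{o(N)}n^{O(1)}$, even for $k=n$.*

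*Proof.* For the upper bound, store the next position of each of the at most $(3l-1)^N$ tables. At each position, sort the tables that have reached it by their generalization, and count values within each class.

For the lower bound, take a 3-CNF formula. Use one token $u_0$ with label 2, and two tokens with labels 0 and 1 for each satisfying assignment. There is one step, and all tokens have the same key. The only cell passes exactly when the formula is satisfiable.

Theorem 1 with $s=k=1$ gives $N$ linear in the number of variables and clauses. No jump can occur before the last position, so the answer is the same for $k=n$. By the sparsification lemma [5], ETH excludes algorithms for 3-SAT that are subexponential in the number of variables and clauses. □

## 7 Conclusion

We have determined the worst-case cost of jumping and reusing in publicly-known disclosure algorithms. Under frequency $l$-diversity, a list that is $d$ jumps long is complete for level $d$ of the counting hierarchy, for each fixed $d$. With a fixed jump distance, one pass is PSPACE-complete and unlimited reuse is EXPTIME-complete. Reuse can first succeed after exponentially many passes, so a data owner who stops after polynomially many may withhold a table that the cyclic algorithm would safely disclose.

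Our lower bounds use specially constructed lists, whose partitions cross one another and whose length grows with the input. Two cases remain open. The first is the complexity of a single pass over a chain of nested partitions, where Proposition 1 already rules out any benefit from reuse for the safe strategy. The second is whether exponentially many passes can be needed when the entire list has constant length.
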